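\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\ep}{\varepsilon}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\rP}{\mathrm{P}}
\newcommand{\rQ}{\mathrm{Q}}
\newcommand{\rD}{\mathrm{D}}
\newcommand{\Hol}{\mathcal{H}(\ell,L_h)}

\begin{document}

\title{A Short Proof of the Oracle Complexity Bounds for Interpolation-Based Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lee, Lu, and Makur recently bounded the oracle complexity of piecewise polynomial interpolation-based gradient descent (PPI-GD) for strongly convex and non-convex losses that are smooth in the data. Both bounds rest on an error estimate for tensor product interpolation on a uniform grid. We give a short, self-contained proof of all three results. Its core is one univariate induction: delete the node farthest from the evaluation point, and bound the one Newton term that is lost. This controls both the norm and the error of interpolation by the same constant, and a classical telescoping sum then handles every dimension. The resulting estimate is smaller than the original by a factor of $2^{\ell}$, where $\ell$ is the order of smoothness, and it does not require $\ell$ to be at least the dimension.
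\end{abstract}

\section{Introduction}

Gradient descent on an empirical risk with $n$ samples spends $n$ gradient queries per step. If the loss is smooth in the data, one can instead query a fixed grid in the data space and interpolate. Jadbabaie, Makur, and Shah \cite{JMS} developed this idea with local polynomial regression, for data dimension $d=O(\log\log n)$. Lee, Lu, and Makur \cite{LLM} reached $d=O(\log^\gamma n)$ for every $\gamma<1/2$ with PPI-GD, which uses tensor product interpolation on small patches. For $p$ parameters, accuracy $\ep$, and smoothness of order $\ell$, their bounds are $\tilde O((p/\ep)^{d/(2\ell)})$ queries for strongly convex losses and $\tilde O((p/\ep^2)^{1+d/(2\ell)})$ queries for non-convex losses.

To our knowledge, the proof in \cite{LLM} is the only earlier one. Most of it concerns interpolation. It splits the error into $2^d-1$ iterated errors by induction over a recursion tree, commutes derivatives with interpolation operators, and bounds each iterated error by a mixed derivative. In this paper, we show that none of these steps is needed.

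\subsection{Main Contributions}

\begin{enumerate}
\item We bound the norm and the error of equispaced univariate interpolation in one induction (Proposition~\ref{prop:uni}). A stronger form of \cite[Theorem~1]{LLM} follows in a few lines (Theorem~\ref{thm:interp}). This replaces Propositions 2--4 and Lemma 5 of \cite{LLM}, and it avoids an invalid step in the proof of Proposition 3 there. Table~\ref{tab} compares the two arguments.
\item We deduce the strongly convex and non-convex bounds \cite[Theorems~7 and~9]{LLM} from one descent inequality, with the same grid sizes and step sizes (Theorems~\ref{thm:sc} and~\ref{thm:nc}).
\item We correct two details of the original statements. The grid has to include both endpoints and contain a full patch (Section~\ref{sec:alg}). The strongly convex constant is recovered exactly whenever the initialization constant $c$ is at least $1/2$, which can always be arranged. For smaller $c$ the printed constant can be false, and we give a valid one (Section~\ref{sec:oracle}).
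\end{enumerate}

\begin{table}[t]
\centering
\caption{Two proofs of the interpolation error bound.}
\label{tab}
\begin{tabular}{lll}
\toprule
 & \cite{LLM} & This paper\\
\midrule
Decomposition & recursion tree & telescoping sum\\
Number of terms & $2^d-1$ & $d$\\
Mixed derivatives & used & not used\\
Commutation lemma & used & not used\\
Hypothesis $\ell\ge d$ & used & not used\\
Mesh factor & $(\Delta u)^\ell$ & $(\Delta u/2)^\ell$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Literature}

Bounding the error of a tensor product operator by univariate errors and univariate operator norms is a classical technique. See Haussmann and Pottinger \cite{HP} and Gonska \cite{Gonska}, and see \cite{deBoor,MR} for other error formulas and bounds. The difficulty here lies in the univariate constant. It is raised to the power $d$, and the grid of PPI-GD is tuned to the value $2^N/N+1$ in degree $N$.

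The norm of equispaced interpolation, called its Lebesgue constant, is asymptotic to $2^{N+1}/(eN\log N)$ by work of Turetskii and Sch\"onhage. Trefethen and Weideman \cite{TW} review this history and prove the upper bound $2^{N+3}/N$ for all $N$. Neither statement supplies the required constant in every degree, and an error bound for smoothness below $N+1$ is needed as well. Our induction provides both. Unrolled, it is Newton's formula with the nodes ordered by distance from the evaluation point. That ordering is not new: Carnicer, Khiar, and Pe\~na \cite{CKP} analyze it to bound the conditioning of the formula.

On the optimization side, the descent inequality and its use under strong convexity are standard for inexact gradient methods, as in Friedlander and Schmidt \cite{FS}. The iteration count and gradient tolerances are those of \cite{JMS,LLM}. We include these short arguments, so that our proofs use only textbook facts about Newton interpolation \cite{AG} and smooth functions \cite{Nesterov}.

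\subsection{Outline}

Section~\ref{sec:model} fixes the model, and Section~\ref{sec:main} states the algorithm and the results. The interpolation bounds are proved in Section~\ref{sec:pf-interp} and the complexity bounds in Section~\ref{sec:pf-oracle}. Section~\ref{sec:concl} concludes.

\section{Formal Model and Setup}\label{sec:model}

\subsection{Notation}

Logarithms are natural, $\norm{\cdot}_\infty$ is the supremum norm, and $\tilde O$ hides logarithmic factors and factors subpolynomial in $n$. For an integer $\ell\ge1$ and $L_h\ge0$, the H\"older class $\Hol$ on a cube consists of the $\ell-1$ times differentiable functions whose partial derivatives of order $\ell-1$ are $L_h$-Lipschitz in $\norm{\cdot}_1$. For real $x$, we write $\binom{x}{k}=x(x-1)\cdots(x-k+1)/k!$ and $\rD h(x)=h(x+1)-h(x)$.

For distinct nodes $z_0,\dots,z_k$, the divided difference $h[z_0,\dots,z_k]$ is the coefficient of $x^k$ in the polynomial of degree at most $k$ that interpolates $h$ at these nodes. \emph{Newton's formula} \cite[Chapter~10]{AG} says that adjoining $z_k$ to $z_0,\dots,z_{k-1}$ adds the term
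\begin{equation}\label{eq:newton}
h[z_0,\dots,z_k]\,(x-z_0)\cdots(x-z_{k-1})
\end{equation}
to the interpolant. On consecutive integers, $k!\,h[j,\dots,j+k]=\rD^kh(j)$.

\subsection{Problem Statement}

Given samples $\bx^{(1)},\dots,\bx^{(n)}\in[0,1]^d$ and a loss $f:[0,1]^d\times\mathbb{R}^p\to\mathbb{R}$, let
\[
F(\bth)\triangleq\frac1n\sum_{i=1}^n f(\bx^{(i)};\bth),\qquad F^*\triangleq\inf_{\bth}F(\bth).
\]
One oracle call reveals $\nabla_{\bth}f(\bx;\bth)$ at a chosen pair $(\bx,\bth)$. A point $\bth$ is \emph{$\ep$-approximate} if $F(\bth)-F^*\le\ep$, and \emph{$\ep$-stationary} if $\norm{\nabla F(\bth)}_2\le\ep$. As in \cite{LLM}, the oracle complexity $\Gamma$ counts the calls made until an iterate has the required property.

\subsection{Assumptions}

The hypotheses on the loss are taken from \cite{LLM}.
\begin{enumerate}
\item For each $\bx$, the map $\bth\mapsto\nabla_{\bth}f(\bx;\bth)$ is $L_l$-Lipschitz in $\norm{\cdot}_2$, where $L_l>0$.
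\item For each $\bth$, every coordinate of $\bx\mapsto\nabla_{\bth}f(\bx;\bth)$ lies in $\Hol$.
\item \emph{(Strongly convex setting only.)} For each $\bx$, the map $f(\bx;\cdot)$ is $\mu$-strongly convex, where $\mu>0$.
\end{enumerate}
We also keep the standing assumption of \cite{LLM} that the initial point satisfies $\norm{\bth^{(0)}-\bth^*}_2^2\le c^2p$ for a minimizer $\bth^*$ of $F$ and some constant $c>0$. Since $\nabla F$ is $L_l$-Lipschitz and vanishes at $\bth^*$,
\begin{equation}\label{eq:gap}
F(\bth^{(0)})-F^*\le c^2L_l\,p/2.
\end{equation}

\section{Main Results and Discussion}\label{sec:main}

\subsection{Algorithm}\label{sec:alg}

Given a tolerance $\delta>0$, PPI-GD takes the least positive integer $m$ with
\begin{equation}\label{eq:m}
m^\ell\ge\frac{L_h}{\delta}\Bigl(\frac{2^\ell}{\ell}+1\Bigr)^d
\end{equation}
and places $m$ equispaced nodes on $[0,1]$, endpoints included. It covers $[0,1]$ by consecutive intervals of $\ell$ grid steps, the last of which is shifted left to end at $1$. Products of $d$ such intervals are called \emph{patches}.

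At the current point $\bth$, the algorithm queries $\nabla_{\bth}f(\cdot\,;\bth)$ at all $m^d$ nodes of the product grid. At each sample, it evaluates the tensor product interpolant of degree $\ell$ per variable on a patch containing that sample. The mean of these $n$ vectors is denoted $\widehat\nabla F(\bth)$, and the update with step size $\alpha$ is
\[
\bth^{(t+1)}=\bth^{(t)}-\alpha\,\widehat\nabla F(\bth^{(t)}).
\]

The description in \cite{LLM} asserts that each interval contains $\ell+1$ nodes. Two conventions are needed to make this true. First, the grid printed there is $\{0,1/m,\dots,(m-1)/m\}$, which leaves the last interval one node short. We have kept $m$ nodes and used the spacing $1/(m-1)$. One may instead keep the spacing $1/m$ and add the node $1$. Our theorems hold for that version too, as we check at the end of Section~\ref{sec:pf-oracle}.

Second, \emph{we assume throughout that $m\ge\ell+1$}, since otherwise no patch fits in the grid and the algorithm is undefined. If \eqref{eq:m} gives a smaller value, one can raise it to $\ell+1$. The convergence proofs below then still apply, at a cost of $(\ell+1)^d$ calls per iteration.

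\subsection{Interpolation Error Bounds}

Let $N\ge1$ and $\Delta u=(b-a)/N$, and take the nodes $a,a+\Delta u,\dots,b$. For $g:[a,b]^d\to\mathbb{R}$, let $\rP_jg$ be the interpolant of degree at most $N$ in the variable $x_j$, with the other variables held fixed. The tensor product interpolant is $\rP g=\rP_1\cdots\rP_d\,g$.

\begin{theorem}[Interpolation error]\label{thm:interp}
Let $d\ge1$ and $1\le\ell\le N+1$. Every $g\in\Hol$ on $[a,b]^d$ satisfies
\[
\norm{\rP g-g}_\infty\le L_h\Bigl(\frac{\Delta u}{2}\Bigr)^{\ell}\Bigl(\frac{2^N}{N}+1\Bigr)^d.
\]
\end{theorem}

Theorem 1 of \cite{LLM} is this statement with $\Delta u$ in place of $\Delta u/2$ and with the extra hypothesis $\ell\ge d$. We derive Theorem~\ref{thm:interp} from a univariate proposition, whose constant is the mean of $1,2,4,\dots,2^{N-1}$:
\[
\kappa_N\triangleq\frac{2^N-1}{N}.
\]

\begin{proposition}\label{prop:uni}
Every bounded $h:[a,b]\to\mathbb{R}$ satisfies
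\begin{equation}\label{eq:norm}
\norm{\rP h}_\infty\le\kappa_N\norm{h}_\infty .
\end{equation}
If $h\in\Hol$ with $1\le\ell\le N+1$, then also
\begin{equation}\label{eq:err}
\norm{\rP h-h}_\infty\le\kappa_NL_h(\Delta u/2)^\ell .
\end{equation}
\end{proposition}

Both results are proved in Section~\ref{sec:pf-interp}. Inequality \eqref{eq:err} implies \cite[Proposition~3]{LLM}, so that statement is correct. Its proof there, however, uses $1/|z-z'|\le1/(b-a)$ for distinct $z,z'\in[a,b]$, and this inequality goes the wrong way.

\subsection{Oracle Complexity}\label{sec:oracle}

The next lemma gives the accuracy and the cost of one iteration.

\begin{lemma}\label{lem:step}
Suppose that Assumption 2 holds, $\ell\ge d\ge2$, and $0<\delta\le1$. Then, for all $\bth$,
\begin{align}
\norm{\widehat\nabla F(\bth)-\nabla F(\bth)}_2^2&\le p\,\delta^2,\label{eq:acc}\\
m^d&\le(1+L_h)\,2^{d^2}\delta^{-d/\ell}.\label{eq:cost}
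\end{align}
\end{lemma}

Both complexity theorems concern the regime
\begin{equation}\label{eq:regime}
\ell\ge d\ge2,\qquad d\le\frac{\log^\gamma n}{\sqrt{\log2}},\qquad 0<\gamma<\frac12,
\end{equation}
in which $2^{d^2}\le\exp(\log^{2\gamma}n)$. In the strongly convex setting, the iteration count $T$ of \cite{LLM} is given by
\begin{gather*}
\lambda\triangleq\log\frac{L_l}{L_l-\mu},\qquad
R\triangleq\frac{F(\bth^{(0)})-F^*+p/(2\mu)}{\ep},\\
T\triangleq\lceil\lambda^{-1}\log R\rceil .
\end{gather*}

\begin{theorem}[Strongly convex setting]\label{thm:sc}
Suppose that Assumptions 1--3 and \eqref{eq:regime} hold, and let $0<\ep<(L_l-\mu)p/(2L_l\mu)$. Run PPI-GD with $\alpha=1/L_l$ and $\delta=e^{-\lambda T/2}$. Then $\bth^{(T)}$ is $\ep$-approximate, and
\[
\Gamma\le C_1\exp(\log^{2\gamma}n)\Bigl(\frac p\ep\Bigr)^{d/(2\ell)}\Bigl(\log\frac p\ep+C_2\Bigr),
\]
where
\begin{gather*}
C_1\triangleq\frac{2(1+L_h)}{\lambda}\max\{1,B\},\qquad
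C_2\triangleq\log\frac{1+c^2L_l\mu}{2\mu},\\
B\triangleq e^{\lambda+C_2}=\frac{L_l(1+c^2L_l\mu)}{2\mu(L_l-\mu)} .
\end{gather*}
\end{theorem}

Theorem 7 of \cite{LLM} has $B$ in place of $\max\{1,B\}$. The two statements coincide whenever $c\ge1/2$, and $c$ may always be increased. Indeed, with $s=\mu/L_l$, the inequality $1+c^2L_l\mu\ge2c\sqrt{L_l\mu}$ gives $B\ge c/(\sqrt s\,(1-s))\ge2c$.

For small $c$, the maximum cannot simply be dropped. Take $p=1$, $d=\ell=2$, $f(\bx;\theta)=\mu\theta^2/2$, $L_l=2\mu$, $L_h=1$, $\theta^{(0)}=c=1/\mu$, and $\ep=1/(8\mu)$, and fix $n$ and $\gamma$ satisfying \eqref{eq:regime}. All hypotheses hold, with $T=3$ and $m=6$. The initial gap is $4\ep$, so at least one call is made. But $B=3/\mu$, so the bound without the maximum is $O(\mu^{-1/2})$ and tends to $0$ as $\mu\to\infty$.

\begin{theorem}[Non-convex setting]\label{thm:nc}
Suppose that Assumptions 1--2 and \eqref{eq:regime} hold, and let $0<\ep<\sqrt p$. Then PPI-GD with $\alpha=1/(4L_l)$ and $\delta=\ep/(2\sqrt p)$ reaches an $\ep$-stationary point, and
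\[
\Gamma\le C_3\exp(\log^{2\gamma}n)\Bigl(\frac p{\ep^2}\Bigr)^{1+d/(2\ell)},
\]
where $C_3\triangleq\frac{32}{3}c^2L_l^2(1+L_h)$.
\end{theorem}

Theorem 9 of \cite{LLM} is the same bound with the larger constant $2(1+32c^2L_l^2)(1+L_h)$. Lemma~\ref{lem:step} and both theorems are proved in Section~\ref{sec:pf-oracle}.

\section{Proofs of Interpolation Error Bounds}\label{sec:pf-interp}

We first recall two textbook estimates, with their proofs. The first is that a univariate $h\in\Hol$ satisfies
\begin{equation}\label{eq:rolle}
\ell!\,\bigl|h[z_0,\dots,z_\ell]\bigr|\le L_h .
\end{equation}
By Rolle's theorem, the derivatives of order $\ell-1$ of $h$ and of its interpolant at $z_0,\dots,z_\ell$ agree at two distinct points. The former is $L_h$-Lipschitz, and the latter is affine with slope $\ell!\,h[z_0,\dots,z_\ell]$. This gives \eqref{eq:rolle}.

The second is
\begin{equation}\label{eq:binom}
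\Bigl|\binom xk\Bigr|\le\frac1{4k}\qquad(k\ge2,\ \ 0\le x\le k-1).
\end{equation}
Choose an integer $1\le j\le k-1$ with $x\in[j-1,j]$. The factors $x-j+1$ and $x-j$ in the numerator have a product of modulus at most $1/4$. The other factors contribute at most $j!\,(k-j)!\le(k-1)!$. This gives \eqref{eq:binom}.

\begin{proof}[Proof of Proposition~\ref{prop:uni}]
The substitution $x\mapsto a+x\Delta u$ replaces $L_h$ by $L_h(\Delta u)^\ell$, so we may assume that the nodes are $0,\dots,N$. Write $\rQ_N$ for interpolation at these nodes, and fix $x\in[0,N]$. We use induction on $N$, with $\ell$ fixed.

\emph{Base cases.} For $N=1$, we have $\rQ_1h(x)=(1-x)h(0)+xh(1)$. This gives \eqref{eq:norm}. It also gives \eqref{eq:err} for $\ell=1$, because the error is at most $2x(1-x)L_h\le L_h/2$. For $\ell\ge2$, the induction for \eqref{eq:err} starts at $N=\ell-1$. The error vanishes if $x$ is a node. Otherwise, adjoin $x$ as a node and use \eqref{eq:newton}, \eqref{eq:rolle}, and \eqref{eq:binom}:
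\[
|h(x)-\rQ_{\ell-1}h(x)|\le L_h\Bigl|\binom x\ell\Bigr|\le\frac{L_h}{4\ell}\le\kappa_{\ell-1}2^{-\ell}L_h .
\]

\emph{Inductive step.} Let $N\ge2$, and in the case of \eqref{eq:err} let $N\ge\ell$ as well. Put $A=\norm h_\infty$ for \eqref{eq:norm} and $A=2^{-\ell}L_h$ for \eqref{eq:err}, so that the claimed bound is $\kappa_NA$ in both cases. Each application of $\rD$ at most doubles the maximum modulus over the nodes, and $|\rD^\ell h|\le L_h$ in the second case by \eqref{eq:rolle}. Hence $|\rD^Nh(0)|\le2^NA$ in both cases.

After reflecting the interval if necessary, $x\le N/2\le N-1$. Delete the node $N$. Then
\begin{align*}
|\rQ_Nh(x)-\rQ_{N-1}h(x)|
&\overset{(a)}{=}\Bigl|\binom xN\rD^Nh(0)\Bigr|
\overset{(b)}{\le}\frac{2^{N-2}}{N}A\\
&\overset{(c)}{\le}\frac{2^{N-1}-\kappa_{N-1}}{N}A\\
&\overset{(d)}{=}(\kappa_N-\kappa_{N-1})A,
\end{align*}
where (a) is \eqref{eq:newton}, (b) uses \eqref{eq:binom}, (c) uses $\kappa_{N-1}\le2^{N-2}$, and (d) uses $N\kappa_N=(N-1)\kappa_{N-1}+2^{N-1}$. Since $x\in[0,N-1]$, the induction hypothesis gives the bound $\kappa_{N-1}A$ for $\rQ_{N-1}$ at $x$. The triangle inequality now gives the bound $\kappa_NA$ for $\rQ_N$.
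\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:interp}]
We have the telescoping sum
\[
\rP g-g=\sum_{j=1}^d\rP_1\cdots\rP_{j-1}(\rP_jg-g).
\]
Apply Proposition~\ref{prop:uni} on segments parallel to the axes. By \eqref{eq:err}, $\norm{\rP_jg-g}_\infty\le\kappa_NL_h(\Delta u/2)^\ell$. By \eqref{eq:norm}, each of the $j-1$ remaining operators multiplies this bound by at most $\kappa_N$. The theorem follows because $\sum_{j=1}^d\kappa_N^j\le(\kappa_N+1)^d\le(2^N/N+1)^d$.
\end{proof}

\section{Proofs of Oracle Complexity}\label{sec:pf-oracle}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Apply Theorem~\ref{thm:interp} to each patch (after a translation), with $N=\ell$ and $\Delta u=1/(m-1)\le2/m$. By \eqref{eq:m}, every coordinate of every interpolated gradient has error at most $\delta$. Averaging over the samples gives \eqref{eq:acc}.

Put $X=((1+L_h)/\delta)^{1/\ell}\ge1$. Since $d\le\ell$, \eqref{eq:cost} will follow from $m\le2^dX$. The minimality of $m$ gives
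\[
(m-1)^\ell<X^\ell(2^\ell/\ell+1)^d .
\]
If $\ell=2$, then $d=2$ and $m<3X+1\le4X$. If $\ell\ge3$, then $2^\ell/\ell+1\le2^{\ell-1}$, and $m-1\ge\ell$ yields
\[
m^\ell\le\Bigl(1+\frac1\ell\Bigr)^\ell(m-1)^\ell<e\,2^{(\ell-1)d}X^\ell<(2^dX)^\ell.\qedhere
\]
\end{proof}

Both theorems use the same descent inequality. Let $0<\alpha\le1/L_l$ and $\bv=\widehat\nabla F(\bth)$. Since $\nabla F$ is $L_l$-Lipschitz,
\begin{align}
F(\bth-\alpha\bv)-F(\bth)
&\le-\alpha\nabla F(\bth)^{\mathsf T}\bv+\frac\alpha2\norm{\bv}_2^2\notag\\
&=\frac\alpha2\bigl(\norm{\bv-\nabla F(\bth)}_2^2-\norm{\nabla F(\bth)}_2^2\bigr)\notag\\
&\le\frac\alpha2\bigl(p\delta^2-\norm{\nabla F(\bth)}_2^2\bigr),\label{eq:descent}
\end{align}
where the last step is \eqref{eq:acc}.

\begin{proof}[Proof of Theorem~\ref{thm:sc}]
The hypothesis on $\ep$ gives $R>e^\lambda>1$. Hence $T\le2\lambda^{-1}\log R$ and $1<R\le\delta^{-2}\le e^\lambda R$.

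Let $r_t=F(\bth^{(t)})-F^*$. Strong convexity implies $\norm{\nabla F(\bth^{(t)})}_2^2\ge2\mu r_t$, so \eqref{eq:descent} gives $r_{t+1}\le(1-\mu/L_l)\,r_t+p\delta^2/(2L_l)$. Summing the geometric series,
\[
r_T\le e^{-\lambda T}r_0+\frac{p\delta^2}{2\mu}=\delta^2R\,\ep\le\ep .
\]
By \eqref{eq:cost}, the number of calls satisfies
\[
\Gamma\le Tm^d\le\frac{2\log R}{\lambda}\,(1+L_h)\,2^{d^2}(e^\lambda R)^{d/(2\ell)} .
\]
By \eqref{eq:gap}, $R\le e^{C_2}p/\ep$. Substitute this, and use $B^{d/(2\ell)}\le\max\{1,B\}$ and $2^{d^2}\le\exp(\log^{2\gamma}n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nc}]
Here $\delta<1$ and $p\delta^2=\ep^2/4$. By \eqref{eq:descent}, a step from a point that is not $\ep$-stationary lowers $F$ by at least $3\ep^2/(32L_l)$. By \eqref{eq:gap}, an $\ep$-stationary iterate therefore occurs after at most $\frac{16}{3}c^2L_l^2\,p/\ep^2$ steps. By \eqref{eq:cost} and $2^{d/\ell}\le2$, each step makes at most $2(1+L_h)2^{d^2}(p/\ep^2)^{d/(2\ell)}$ calls. Multiply the two bounds and use $2^{d^2}\le\exp(\log^{2\gamma}n)$.
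\end{proof}

\emph{Remark (the other grid convention).} Suppose that the grid is $\{0,1/m,\dots,1\}$ with $m\ge\ell$, so that the patches are exactly those printed in \cite{LLM}. Then \eqref{eq:acc} holds as before, and both theorems carry over once we check that $m+1\le2^dX$. This is clear if $m\le3$. If $\ell=2$, minimality and the Cauchy--Schwarz inequality give $m+1<(3\sqrt{L_h}+2)/\sqrt\delta\le\sqrt{13}\,X$. In the remaining cases, minimality gives
\[
\Bigl(\frac{m+1}{2^dX}\Bigr)^\ell<\Bigl(\frac{m+1}{m-1}\Bigr)^\ell\Bigl(\frac1\ell+2^{-\ell}\Bigr)^2 .
\]
The right side is at most $(5/3)^3(11/24)^2<1$ for $\ell=3$, and at most $9\,(5/16)^2<1$ for $\ell\ge4$.

\section{Conclusion}\label{sec:concl}

The oracle complexity bounds for PPI-GD follow from one univariate induction, a telescoping sum, and the usual descent inequality. The argument uses smoothness in the data only along segments parallel to the axes. All of our theorems therefore remain true if the H\"older condition is imposed only on those segments, with no condition on mixed derivatives.

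\begin{thebibliography}{99}

\bibitem{JMS}
A.~Jadbabaie, A.~Makur, and D.~Shah, ``Gradient-based empirical risk minimization using local polynomial regression,'' arXiv:2011.02522, 2020.

\bibitem{LLM}
D.~Lee, W.~Lu, and A.~Makur, ``On the oracle complexity of interpolation-based gradient descent,'' arXiv:2606.19878, 2026.

\bibitem{HP}
W.~Haussmann and P.~Pottinger, ``On multivariate approximation by continuous linear operators,'' in \emph{Constructive Theory of Functions of Several Variables}. Springer, 1977, pp.~101--108.

\bibitem{Gonska}
H.~H. Gonska, ``Products of parametric extensions: refined estimates,'' \emph{J. Numer. Anal. Approx. Theory}, vol.~54, no.~1, pp.~74--88, 2025 (republication).

\bibitem{deBoor}
C.~de~Boor, ``The error in polynomial tensor-product, and Chung--Yao, interpolation,'' in \emph{Surface Fitting and Multiresolution Methods}. Vanderbilt University Press, 1997, pp.~35--50.

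\bibitem{MR}
B.~M\"o{\ss}ner and U.~Reif, ``Error bounds for polynomial tensor product interpolation,'' \emph{Computing}, vol.~86, pp.~185--197, 2009.

\bibitem{TW}
L.~N. Trefethen and J.~A.~C. Weideman, ``Two results on polynomial interpolation in equally spaced points,'' \emph{J. Approx. Theory}, vol.~65, pp.~247--260, 1991.

\bibitem{CKP}
J.~M. Carnicer, Y.~Khiar, and J.~M. Pe\~na, ``Central orderings for the Newton interpolation formula,'' \emph{BIT Numer. Math.}, vol.~59, pp.~371--386, 2019.

\bibitem{FS}
M.~P. Friedlander and M.~Schmidt, ``Hybrid deterministic-stochastic methods for data fitting,'' \emph{SIAM J. Sci. Comput.}, vol.~34, no.~3, pp.~A1380--A1405, 2012.

\bibitem{AG}
U.~M. Ascher and C.~Greif, \emph{A First Course in Numerical Methods}. SIAM, 2011.

\bibitem{Nesterov}
Y.~Nesterov, \emph{Introductory Lectures on Convex Optimization: A Basic Course}. Kluwer, 2004.

\end{thebibliography}

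\end{document}
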